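# An asymptotically tight uncertainty relation for classical capacities with environment assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unitary interaction between a signal and its environment has two inputs, and either can carry a message while a helper fixes the other. When both inputs and both outputs have dimension $d\ge2$, Karumanchi, Mancini, Winter and Yang showed that the two product-state capacities satisfy $\chi^A+\chi^H=\Omega(d^{-2})$. In the same setting we bound this sum below by a positive absolute constant, and we prove that, in nats,
$$\left(2\chi^A+\tfrac1d\right)\left(e^{\chi^H}+\tfrac43\chi^H+\tfrac23\right)\ge1 .$$
This relation is asymptotically tight. If first $d\to\infty$ through powers of two and then $\epsilon\to0$, the least $\chi^H$ compatible with $\chi^A\le\epsilon$ is $\ln\frac1{2\epsilon}+o(1)$. Finally, as $d\to\infty$, the least capacity with product conferencing encoders lies between $1-\gamma-o(1)$ and $\frac12+o(1)$ nats, where $\gamma$ is Euler's constant.

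## I. Introduction

Every quantum channel arises from a unitary that couples the input of the sender, Alice, to an environment. In the model of passive environment assistance [1], [2], a helper, Helen, chooses the initial state of that environment. The two can also exchange roles, so a unitary has two product-state capacities: $\chi^A$ when Alice sends and $\chi^H$ when Helen sends. Either can vanish, as the swap and the identity show.

Karumanchi, Mancini, Winter and Yang [1] proved an uncertainty relation that bounds $\chi^A+\chi^H$ from below when all four systems have dimension $d$. Their bound is smaller than $1/(512d^2)$ nats, and the trade-off behind it says nothing once $\chi^A$ exceeds that value. An analogue for Gaussian unitaries appears in [3]. We know of no later improvement in finite dimension.

Here we remove the decay with $d$ and show that a small $\chi^A$ forces $e^{\chi^H}$ to be at least about $1/(2\chi^A+1/d)$. We also construct unitaries, in large dimensions that are powers of two, for which both the exponential form and the factor $2$ are attained as $\chi^A\to0$.

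Several earlier results are close to our tools. Hayden and Winter [4] showed, with dimension-free constants, that a channel and its complement cannot both forget their input. Lemma 1 is a sharp entropic statement of this kind, and its constant is the subentropy of Jozsa, Robb and Wootters [5]. The bound on entangling power in [6] is a linear-entropy analogue of our conferencing bound. Our construction uses Haagerup's inequality on products of free groups, which Collins and Youn [7] and Wang [8] applied to additivity problems. It also uses the familiar embedding of real unit vectors into unitaries by anticommuting matrices (see e.g. [9]).

Section II fixes the notation. Section III proves the uncertainty relations, and Section IV constructs the unitaries that attain the trade-off. Section V treats conferencing encoders. The appendices build a gate needed in Section IV.

## II. Notation and models

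Logarithms are natural, and $\|\cdot\|_p$ is the Schatten norm, with $\|\cdot\|=\|\cdot\|_\infty$ for operators. We identify a bipartite vector with its coefficient matrix $M$. Its marginals are then $MM^\dagger$ and, up to transposition, $M^\dagger M$.

Throughout, $W:A\otimes E\to B\otimes F$ is a unitary with $|A|=|E|=|B|=|F|=d\ge2$, and $\mathcal N(\rho)=\operatorname{Tr}_FW\rho W^\dagger$. Writing $\chi$ for the Holevo capacity, we set
$$\chi^A=\max_\eta\chi\big(\mathcal N(\cdot\otimes\eta)\big),\qquad \chi^H=\max_\alpha\chi\big(\mathcal N(\alpha\otimes\cdot)\big).$$
These are $\chi^A_{H\otimes}$ and $\chi^H_{A\otimes}$ in [1]. The capacity with product conferencing encoders, $C_{\rm conf\otimes}$, is the largest Holevo information of an ensemble $\{p_x,\mathcal N(\alpha_x\otimes\eta_x)\}$. It is at least $\max\{\chi^A,\chi^H\}$. By convexity, pure inputs suffice in all three maximizations.

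For an isometry $V:A\to B\otimes F$, let $I_B(V)$ and $I_F(V)$ be the Holevo informations at the two outputs for a Haar-random pure input. The subentropy of the maximally mixed state is
$$Q_d=\ln d-\sum_{j=2}^d\frac1j .$$
It increases from $Q_2=\ln2-\frac12$ to $1-\gamma=0.4227\ldots$

Fix an orthonormal basis $\{|\eta_j\rangle\}$ of $E$, and put
$$V_j=W(\cdot\otimes|\eta_j\rangle),\qquad \delta_j=\ln d-S\big(\mathcal N(\tfrac{\mathbb 1}{d}\otimes\eta_j)\big).$$
By unitarity, the states $\mathcal N(\frac{\mathbb 1}d\otimes\eta_j)$ average to $\mathbb 1/d$. Hence
$$\frac1d\sum_j\delta_j\le\chi^H,\qquad I_B(V_j)\le\chi^A\quad\text{for all }j. \tag{1}$$

We shall twice use the inequality
$$\int_0^\infty\frac{y\,\mathrm ds}{(x+s)(y+s)}=\frac{\ln(x/y)}{x/y-1}\ge1-\frac12\ln\frac xy\qquad(x,y>0), \tag{2}$$
which says that the logarithmic mean is at most the arithmetic mean.

## III. Uncertainty relations for passive assistance

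### A. A dimension-free bound

**Lemma 1.** For every isometry $V:A\to B\otimes F$ with $|A|=d$ and finite-dimensional $B,F$,
$$I_B(V)+I_F(V)\ge2Q_d .$$

**Proof.** We use a minimum principle on the state space of $A$. Let $\{G_\mu\}$ be a Hilbert–Schmidt orthonormal basis of Hermitian operators on $A$. For a state $\alpha$ and a function $\Psi$ on states, define
$$\Delta_\mu=\sqrt\alpha\,G_\mu\sqrt\alpha-\operatorname{Tr}(\alpha G_\mu)\,\alpha,\qquad \mathcal L\Psi(\alpha)=\sum_\mu\frac{\mathrm d^2}{\mathrm dt^2}\Psi(\alpha+t\Delta_\mu)\Big|_{t=0}.$$
Up to a factor, $\mathcal L$ generates an isotropic weak measurement of a purifying system (cf. [10]). It does not depend on the basis, so it commutes with unitary rotations. Each $\Delta_\mu$ is traceless and $-2\alpha\le\Delta_\mu\le2\alpha$. Thus the perturbed operators are states with the same support for $|t|\le\frac14$, and we may differentiate under the expectations below.

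Let $\alpha=\sum_i\lambda_i|i\rangle\langle i|$, and let $Z_i$ be the matrix of $\sqrt{\lambda_i}\,V|i\rangle$. The two outputs are $\rho=\sum_iZ_iZ_i^\dagger$ and $\sigma=\sum_iZ_i^\dagger Z_i$. Call their entropies $S_B(\alpha)$ and $S_F(\alpha)$.

The Hessian of $-S$ at $\rho$ is
$$\langle Y,Y\rangle_\rho=\int_0^\infty\operatorname{Tr}\big[Y^\dagger(\rho+s)^{-1}Y(\rho+s)^{-1}\big]\mathrm ds,$$
and $\langle\rho,Y\rangle_\rho=\operatorname{Tr}Y$. Replacing the $G_\mu$ by matrix units therefore gives
$$-\mathcal LS_B+\operatorname{Tr}\alpha^2=\sum_{ij}\langle Z_iZ_j^\dagger,Z_iZ_j^\dagger\rangle_\rho=\int_0^\infty\operatorname{Tr}X_s^2\,\mathrm ds,\qquad X_s=\sum_iZ_i^\dagger(\rho+s)^{-1}Z_i .$$

Put $T_s=\sigma(\sigma+s)^{-1}$. Then $\operatorname{Tr}X_s^2\ge2\operatorname{Tr}X_sT_s-\operatorname{Tr}T_s^2$ and $\int_0^\infty\operatorname{Tr}T_s^2\,\mathrm ds=1$. Let $\rho$ and $\sigma$ have eigenvalues $p_b,q_f$ and eigenvectors $|b\rangle,|f\rangle$. The distribution $w_{bf}=\sum_i|\langle b|Z_i|f\rangle|^2$ has marginals $p$ and $q$, so (2) gives
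$$\int_0^\infty\operatorname{Tr}X_sT_s\,\mathrm ds\ge\sum_{b,f}w_{bf}\Big(1-\frac12\ln\frac{p_b}{q_f}\Big)=1+\frac{S_B-S_F}2 .$$
Hence $-\mathcal LS_B\ge1-\operatorname{Tr}\alpha^2+S_B-S_F$. Adding the same inequality with $B$ and $F$ exchanged,
$$-\mathcal L(S_B+S_F)\ge2(1-\operatorname{Tr}\alpha^2). \tag{3}$$

We compare this with $h(\alpha)=-d\,\mathbb E_\phi\big[\langle\phi|\alpha|\phi\rangle\ln\langle\phi|\alpha|\phi\rangle\big]$, where $\phi$ is Haar random. Since $\sum_\mu\langle v|G_\mu|v\rangle^2=\|v\|^4$,
$$-\mathcal Lh=d\,\mathbb E_\phi\sum_\mu\frac{\langle\phi|\Delta_\mu|\phi\rangle^2}{\langle\phi|\alpha|\phi\rangle}=1-\operatorname{Tr}\alpha^2 .$$
Also $h(\mathbb 1/d)=\ln d$, and a beta integral gives $h=\sum_{j=2}^d1/j$ on pure states.

For $c<2$, let $\Psi(\alpha)=\mathbb E_U(S_B+S_F)(U\alpha U^\dagger)-c\,h(\alpha)$ with $U$ Haar random. By (3), $\mathcal L\Psi<0$ at every state that is not pure. So the continuous function $\Psi$ attains its minimum on the pure states, where it is constant. The inequality $\Psi(\mathbb 1/d)\ge\Psi(\text{pure})$ reads $I_B+I_F\ge cQ_d$. Let $c\to2$. ∎

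Equality holds for the isometry $|i\rangle\mapsto|i\rangle|i\rangle$.

**Theorem 2.** For every unitary $W$ with $|A|=|E|=|B|=|F|=d\ge2$,
$$2\chi^A+\chi^H\ge2Q_d,\qquad \chi^A+2\chi^H\ge2Q_d .$$
In particular, $\chi^A+\chi^H\ge\frac43Q_d>\frac14$.

**Proof.** For a pure input the two outputs have equal entropy. So $I_F(V_j)-I_B(V_j)$ equals $S_F-S_B$ at the input $\mathbb 1/d$, which is at most $\delta_j$. Lemma 1 gives
$$2I_B(V_j)+\delta_j\ge2Q_d . \tag{4}$$
Average over $j$ and use (1). The second inequality follows by exchanging $A$ and $E$. ∎

### B. The exponential trade-off

**Theorem 3.** For every unitary $W$ with $|A|=|E|=|B|=|F|=d\ge2$,
$$\Big(2\chi^A+\frac1d\Big)\Big(e^{\chi^H}+\frac43\chi^H+\frac23\Big)\ge1 . \tag{5}$$
The same holds with $\chi^A$ and $\chi^H$ exchanged.

**Proof.** Put $k=e^{\chi^H}$. By (1), some $V=V_j$ has $\delta_j\le\ln k$. Let $M_i$ be the matrix of $V|i\rangle/\sqrt d$, and let $P=\sum_iM_iM_i^\dagger$ have eigenvalues $p_b$. Then
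$$\sum_bp_b\ln(dp_b)=\delta_j\le\ln k. \tag{6}$$

*Step 1: an integral formula.* Let $g$ be a standard complex Gaussian vector in $\mathbb C^d$, and put $\varrho=\sum_{ij}g_i\bar g_jM_iM_j^\dagger$. This is the output for a Haar-random input, multiplied by the independent scalar $u=\|g\|^2/d$. We have $\mathbb Eu=1$ and $\mathbb E[u\ln u]=\sum_{j\le d}\frac1j-\gamma-\ln d\le\frac1{2d}$. Therefore
$$\chi^A+\frac1{2d}\ge\mathbb E\operatorname{Tr}\varrho\ln\varrho-\operatorname{Tr}P\ln P=\int_0^\infty\big[\operatorname{Tr}\ln(P+s)-\mathbb E\operatorname{Tr}\ln(\varrho+s)\big]\mathrm ds .$$
The boundary term at infinity vanishes because $\mathbb E\varrho=P$.

Set $R=(P+s/d)^{-1}$ and $Z=R^{1/2}(\varrho-P)R^{1/2}$, so that $Z>-\mathbb 1$ and $\mathbb EZ=0$. The integral equals $\frac1d\int_0^\infty\mathbb E\operatorname{Tr}[Z-\ln(\mathbb 1+Z)]\,\mathrm ds$. By Jensen's inequality for the density $2t$ on $[0,1]$,
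$$z-\ln(1+z)=\int_0^1\frac{tz^2\,\mathrm dt}{1+tz}\ge\frac{z^2}{2(1+\frac23z)}\qquad(z>-1).$$
Hence
$$2\chi^A+\frac1d\ge\frac1d\int_0^\infty\mathbb E\operatorname{Tr}\frac{Z^2}{\mathbb 1+\frac23Z}\,\mathrm ds . \tag{7}$$

*Step 2: the integrand.* Write $Z=\sum_{ij}h_{ij}\Omega_{ij}$, where $h_{ij}=g_i\bar g_j-\delta_{ij}$ and $\Omega_{ij}=R^{1/2}M_iM_j^\dagger R^{1/2}$. The block matrix $\Omega=[\Omega_{ij}]$ is positive and has rank at most $|F|=d$. Its trace is $d\,\nu(s)$, where
$$\nu(s)=\sum_b\frac{p_b}{dp_b+s}\le\frac1{1+s}$$
by concavity.

Let $\Gamma$ denote transposition of the block indices. The state $\omega=[M_iM_j^\dagger]$ has marginals $\mathbb 1/d$ and $P$. The map $X\mapsto(\operatorname{Tr}X)\mathbb 1-X^T$ is completely positive. Applying it to either factor of $\omega$ gives $\omega^\Gamma\le\mathbb 1\otimes P$ and $\omega^\Gamma\le\mathbb 1/d$. Thus $(1+s)\omega^\Gamma\le\mathbb 1\otimes(P+s/d)$, that is,
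$$\Omega^\Gamma\le\frac{\mathbb 1}{1+s}.$$

Let $\Pi=[\Pi_{ij}]$ be the projector onto the support of $\Omega$, and put $K=\sum_{ij}h_{ij}\Pi_{ij}$. Wick's formula gives
$$\mathbb E\,h_{ij}h_{kl}=\delta_{il}\delta_{jk},\qquad \mathbb E\,h_{ij}h_{kl}h_{mn}=\delta_{jk}\delta_{lm}\delta_{ni}+\delta_{il}\delta_{kn}\delta_{mj}.$$
Consequently $\mathbb E\operatorname{Tr}ZK=d\nu$ and $\mathbb E\operatorname{Tr}K^2=\operatorname{Tr}\Pi\le d$. Since $\operatorname{Tr}(\Pi^\Gamma)^2=\operatorname{Tr}\Pi$, we also get
$$\mathbb E\operatorname{Tr}ZK^2=\operatorname{Tr}\Omega\Pi^2+\operatorname{Tr}\Omega^\Gamma(\Pi^\Gamma)^2\le\frac{2d}{1+s}.$$
The Cauchy–Schwarz inequality now yields
$$\mathbb E\operatorname{Tr}\frac{Z^2}{\mathbb 1+\frac23Z}\ge\frac{(\mathbb E\operatorname{Tr}ZK)^2}{\mathbb E\operatorname{Tr}(\mathbb 1+\frac23Z)K^2}\ge\frac{d\,\nu(s)^2}{v(s)},\qquad v(s)=1+\frac4{3(1+s)} . \tag{8}$$

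*Step 3: integration.* By (2) and (6),
$$\int_0^\infty\frac{k\,\nu(s)}{k+s}\,\mathrm ds\ge1-\frac12\sum_bp_b\ln\frac{dp_b}k\ge1 . \tag{9}$$
The function $J(k)=\int_0^\infty(1+s)^{-1}(1+s/k)^{-2}\mathrm ds$ satisfies $J(1)=\frac12$ and $kJ'(k)\le\int_0^\infty\frac2k(1+s/k)^{-3}\mathrm ds=1$. So $J(k)\le\frac12+\ln k$, and
$$\int_0^\infty\frac{k^2v(s)}{(k+s)^2}\,\mathrm ds=k+\frac43J(k)\le k+\frac43\ln k+\frac23 .$$
Cauchy–Schwarz applied to (9) gives $\int_0^\infty\nu^2/v\,\mathrm ds\ge(k+\frac43\ln k+\frac23)^{-1}$. Together with (7) and (8), this is (5). ∎

**Remark 4.** At $\chi^A=0$, relation (5) falls slightly short of $\chi^H=\ln d$. A variant covers this end of the range. Take $g$ uniform on the sphere of radius $\sqrt d$. The term $\frac1d$ on the left of (7) disappears, $Z\le(d-1)\mathbb 1$, and
$$\mathbb E\operatorname{Tr}Z^2=\frac{d\operatorname{Tr}\Omega^2-\operatorname{Tr}(RP)^2}{d+1}.$$
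Here $\operatorname{Tr}\Omega^2\ge d\nu^2$ and $\int\operatorname{Tr}(RP)^2\mathrm ds=d$, while (9) gives $\int\nu^2\mathrm ds\ge1/k$. Hence
$$\chi^H\ge\ln d-\ln\big(1+2d(d+1)\chi^A\big).$$
The corresponding bound in [1] loses $(2^9d^2\chi^A)^{1/4}\ln d$ and a further eighth-root term.

## IV. Unitaries attaining the trade-off

We want a unitary that delivers Helen's state to the receiver, blurred over about $d/k$ dimensions, in a way that Alice can barely influence. Exchanging random subsystems of $A$ and $E$ does this for typical inputs. It fails in the worst case, because Alice can encode into the exchanged subsystem. We prevent this by first applying a gate that entangles every product state by the same amount and transmits almost nothing.

**Lemma 5.** Fix an integer $r\ge10$. For all large $n$ there is a power of two $D=\exp(O(\ln^2n))$ with the following property. Put $\ell=2nr$. Whenever $D$ divides $d$, there are a unitary $U_0$ on $A\otimes E$ and operators $\omega_e$ on $E$ such that, for all unit vectors $a\in A$ and $e\in E$, the state $\xi=U_0(a\otimes e)$ satisfies:

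(a) $\|\xi-\zeta\|_2\le11/\sqrt r$ for some maximally entangled state $\zeta$ of Schmidt rank $\ell$;

(b) $\operatorname{Tr}\xi_E^2\le2/\ell$;

(c) $\|\xi_E-\omega_e\|_1\le n^{-1/5}$, where $\omega_e$ does not depend on $a$.

The proof is in Appendix B. We also need three standard facts.

**Lemma 6** (Page [11]; Hayden/Leung/Winter [12]; Meckes/Meckes [13]).

(i) A Haar-random state on $\mathbb C^{d_1}\otimes\mathbb C^{d_2}$ with $d_1\le d_2$ has mean entanglement entropy at least $\ln d_1-\frac{d_1}{2d_2}$.

(ii) The entanglement entropy is $O(\ln d_1)$-Lipschitz on unit vectors.

(iii) Let $\Phi$ be a function of independent Haar unitaries of size $N$ that is $L$-Lipschitz for the Hilbert–Schmidt metric. Then $\Pr\{|\Phi-\mathbb E\Phi|\ge t\}\le2e^{-cNt^2/L^2}$, with $c>0$ universal.

**Theorem 7.** For every real $k\ge1$ there are unitaries $W_d$, with all four dimensions equal to $d$, such that as $d\to\infty$ through powers of two,
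$$\chi^A\le\frac1{2k}+o(1),\qquad \chi^H\le C_{\rm conf\otimes}\le\ln k+\frac1k+o(1).$$

**Proof.** Fix $r\ge10$. Choose a power of two $q$ with $\ln^8d\le d/q^2<4\ln^8d$, and put $n=\lfloor d/(2rkq^2)\rfloor$. Then $\ell=2nr=\Theta(\ln^8d)$, and $\ell q^2/d$ tends to $1/k$ from below. For large $d$ the number $D$ of Lemma 5 divides $d$.

Split $A=A_1A_2$ and $E=E_1E_2$ with $|A_1|=|E_1|=q$. Define
$$W=(U_A\otimes U_E)\,U_0,\qquad B=A_1E_2,\qquad F=E_1A_2,$$
with independent Haar unitaries $U_A,U_E$. For a unit vector $\xi$, let $s_1(\xi)$ and $s_2(\xi)$ be the entropies of $E_2$ and of $A_1E_2$ in $(U_A\otimes U_E)\xi$.

*Step 1: maximally entangled states.* Let $\zeta\in A\otimes E'$ be maximally entangled, with $E'\subset E$ of dimension $\ell$. Let $\psi$ be Haar random in $A\otimes E'$, and let $\tilde\psi$ be obtained by making its Schmidt coefficients equal. Then $\tilde\psi$ is distributed as $(U_A\otimes\mathbb 1)\zeta$, and
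$$\mathbb E\|\psi-\tilde\psi\|_2^2\le\ell\,\mathbb E\operatorname{Tr}\psi_{E'}^2-1\le\ell/d .$$
Lemma 6(i) and (ii), for the cut $A_1E':A_2$, give $\mathbb ES(A_1E)\ge\ln(q\ell)-\frac1{2k}-o(1)$ for the rotated $\zeta$. By symmetry, the same bound holds for $\mathbb ES(AE_1)=\mathbb Es_1(\zeta)$.

Strong subadditivity gives $s_2-s_1=S(A_1|E_2)\ge S(A_1|E)=S(A_1E)-\ln\ell$. Therefore
$$\mathbb E(s_2-s_1)(\zeta)\ge\ln q-\frac1{2k}-o(1),\qquad \mathbb Es_2(\zeta)\ge\ln\frac dk-\frac1k-o(1). \tag{10}$$

*Step 2: passing to $\xi=U_0(a\otimes e)$.* Take two copies of $A$. Twirling the swap of a subsystem of dimension $q$ gives $c_1\mathbb 1+c_2\,\mathrm{SWAP}$, with $0\le c_1\le1/q$ and $0\le c_2\le q/d$. Doing the same on $E$, we find that the marginals $\rho$ of $(U_A\otimes U_E)\xi$ satisfy
$$\mathbb E\operatorname{Tr}\rho_{E_2}^2\le\frac qd+\frac{\operatorname{Tr}\xi_E^2}q,\qquad \mathbb E\operatorname{Tr}\rho_{A_1E_2}^2\le\frac2d+\Big(\frac1{q^2}+\frac{q^2}{d^2}\Big)\operatorname{Tr}\xi_E^2 .$$
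By (b), in both cases the dimension times the mean purity is at most $5k$ for large $d$. The same holds for the state $\zeta$ in (a).

Consider either subsystem. Order the eigenvalues of the marginals coming from $\xi$ and $\zeta$, multiply them by the dimension, and let $x,x'$ be their values at a common uniformly random index. Averaging also over $U_A,U_E$, we have $\mathbb E|x-x'|\le2\|\xi-\zeta\|_2$. Moreover $M=\max\{1,x,x'\}$ has $\mathbb EM^2\le1+10k$.

Since $\int_0^M(1+\ln t)^2\mathrm dt=M(1+\ln^2M)\le M^2$, Cauchy–Schwarz gives $|x\ln x-x'\ln x'|\le M\sqrt{|x-x'|}$. A second application gives
$$|\mathbb Es_i(\xi)-\mathbb Es_i(\zeta)|\le\sqrt{22(1+10k)}\;r^{-1/4}=:\epsilon_r\qquad(i=1,2). \tag{11}$$

*Step 3: all inputs at once.* By (b), $\|\xi\|_\infty\le(2/\ell)^{1/4}=O(\ln^{-2}d)$. As $\|(X\otimes\mathbb 1)\xi\|_2\le\|X\|_2\|\xi\|_\infty$, each $s_i(\xi)$ is $O(1/\ln d)$-Lipschitz in $(U_A,U_E)$. By Lemma 6(iii), it deviates from its mean by $\ln^{-1/2}d$ with probability $e^{-\Omega(d\ln d)}$.

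The pairs $(a,e)$ have a net of mesh $\ln^{-2}d$ and size $e^{O(d\ln\ln d)}$. A union bound and Lemma 6(ii), with (10) and (11), give one choice of $U_A,U_E$ for which all pure product inputs satisfy
$$S(A_1|E_2)\ge\ln q-\frac1{2k}-2\epsilon_r-o(1),\qquad S(B)\ge\ln\frac dk-\frac1k-\epsilon_r-o(1). \tag{12}$$

*Step 4: the capacities.* The second bound in (12) gives $C_{\rm conf\otimes}\le\ln k+\frac1k+\epsilon_r+o(1)$.

Now fix $e$ and an ensemble of pure inputs of Alice labelled by $X$. The chain rule and data processing give
$$I(X:B)=I(X:E_2)+I(X:A_1|E_2)\le I(X:E)+\ln q-S(A_1|E_2X).$$
By (c) and Fannes' inequality, $I(X:E)=o(1)$, because $n^{-1/5}\ln d\to0$. Thus (12) gives $\chi^A\le\frac1{2k}+2\epsilon_r+o(1)$. Finally, let $r\to\infty$ sufficiently slowly with $d$. ∎

**Corollary 8.** Let $h_d(\epsilon)$ be the least $\chi^H$ among unitaries with all four dimensions $d$ and $\chi^A\le\epsilon$. For $0<\epsilon\le\frac12$, every limit point $y$ of $h_d(\epsilon)$, as $d\to\infty$ through powers of two, satisfies
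$$\ln\frac1{2\epsilon}-O\Big(\epsilon\ln\frac1\epsilon\Big)\le y\le\ln\frac1{2\epsilon}+2\epsilon .$$

**Proof.** For the upper bound, let $k\downarrow\frac1{2\epsilon}$ in Theorem 7. Theorem 3 gives $e^y\ge\frac1{2\epsilon}-\frac43y-\frac23$. Inserting the upper bound on the right gives the lower bound. ∎

## V. Conferencing encoders

For equal dimensions, [1] shows that $C_{\rm conf\otimes}=\Omega(d^{-2})$ always, and that $C_{\rm conf\otimes}\le2.5$ bits for typical unitaries in large dimension. The next theorem places the asymptotic minimum between $0.60$ and $0.73$ bits.

**Theorem 9.** Over unitaries with all four dimensions equal to $d$,
$$Q_d\le\min_WC_{\rm conf\otimes}(W)\le\frac12+o(1).$$
The lower bound holds for every $d\ge2$, and the upper bound as $d\to\infty$.

**Proof.** Let Helen send a uniformly random $\eta_j$, and Alice an independent Haar-random state. The Holevo information is $\frac1d\sum_j(I_B(V_j)+\delta_j)$. By (4) and $\delta_j\ge0$, this is at least $Q_d$.

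The upper bound is the net argument of [14] with Page's value for the mean. For Haar-random $W$ and a fixed pure product input, Lemma 6 gives $S(B)\ge\ln d-\frac12-d^{-1/4}$, except with probability $\exp(-\Omega(d^{3/2}/\ln^2d))$. A union bound over the net used in Theorem 7 gives $S(B)\ge\ln d-\frac12-o(1)$ for all pure product inputs. ∎

**Remark 10.** Since $\chi^A+\chi^H\le2C_{\rm conf\otimes}$, the minimum of $\chi^A+\chi^H$ lies between $\frac43(1-\gamma)-o(1)$ and $1+o(1)$. So the constant in Theorem 2 is asymptotically within a factor $1.78$ of the best possible.

## VI. Conclusions

For unitaries with four equal dimensions, the uncertainty relation between sender and helper does not weaken as the dimension grows. In large dimensions that are powers of two, a small fixed bound $\epsilon$ on one product-state capacity forces about $\ln\frac1{2\epsilon}$ nats on the other, and no more. The lower bounds also hold for the regularized capacities of [1], which are at least as large.

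We have not determined the exact constants in Theorems 2 and 9, nor the best trade-off when $\epsilon$ decays as a power of $d$. Our upper bounds concern product encodings. Whether the regularized capacities obey a stronger relation remains open.

## Appendix A: A finite-dimensional Haagerup inequality

Let $\mathbb F_n$ be the free group on $n$ generators, and let $\lambda$ denote the left regular representation. For a representation $\sigma$ and a finitely supported matrix-valued $f$, write $\sigma(f)=\sum_gf(g)\otimes\sigma(g)$.

**Lemma 11** (Haagerup [15]). If a scalar $f$ is supported on words of length at most $m$ in $\mathbb F_n$, then $\|\lambda(f)\|\le(m+1)^{3/2}\|f\|_2$.

**Lemma 12** (Chen/Garza-Vargas/van Handel [16, Theorem 1.5]). There is a universal $c>0$ with the following property. Let $\sigma$ send the two generators of $\mathbb F_2$ to independent Haar unitaries of size $N$. Let $\frac1{c\sqrt N}\le\varepsilon\le1$ and $\kappa=cN\varepsilon^2/\ln^2(N\varepsilon^2)$. Then every polynomial $P$ of degree one in the generators and their inverses, with matrix coefficients of size at most $e^\kappa$, satisfies
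$$\Pr\{\|\sigma(P)\|\ge(1+\varepsilon)\|\lambda(P)\|\}\le\frac N{c\varepsilon}e^{-\kappa}.$$

We need the degree and the number of generators to grow. Reduction to degree one is a standard device (see [17]). The version below is modelled on Kitaev's clock Hamiltonian [18].

**Lemma 13.** Fix $r\ge2$. Let $n$ be large, let $m=\lceil\ln n\rceil$, and let $\mathcal B$ be the ball of radius $2m$ in $\mathbb F_n$. There is a unitary representation $u$ of $\mathbb F_n^r$, whose dimension is a power of two of size $\exp(O(\ln^2n))$, such that every scalar $f$ supported on $\mathcal B^r$ satisfies
$$\|u(f)\|\le\big(4(2m+1)^{3/2}\big)^r\|f\|_2 .$$

**Proof.** Embed $\mathbb F_n$ in $\mathbb F_2=\langle x,y\rangle$ by the generators $x^jyx^{-j}$, $1\le j\le n$. This preserves norms in the regular representation. Let $\mathcal T$ be the set of suffixes of the reduced words in $x,y$ that represent elements of $\mathcal B$. It is a tree with edges $(g,sg)$, $s\in\{x^{\pm1},y^{\pm1}\}$. Put $K=(2n+1)^{2mr}$, so that $|\mathcal T|\le K$ and $|\mathcal B|^r\le K$. Let $N$ be a power of two in $[K^8,2K^8)$.

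Let $f$ be supported on $\mathcal B$, with coefficients of size at most $N^r$ and $\|\lambda(f)\|=1$. For any unitary representation $\sigma$, define two quadratic forms on families of vectors $z=(z_g)_{g\in\mathcal T}$:
$$L(z)=\sum_{(g,sg)}\|z_{sg}-\sigma(s)z_g\|^2,\qquad H(z)=\Big\|\sum_gf(g)z_g\Big\|^2 .$$
Then $0\le L\le8$. Also $0\le H\le1$, because $\|\sum_gf(g)f(g)^\dagger\|\le\|\lambda(f)\|^2$.

The substitution $z_g=\sigma(g)v_g$ turns $L$ into the Laplacian of the tree. So $L\ge K^{-2}$ on the orthogonal complement of its kernel. On the kernel, $H$ has norm $\|\sigma(f)\|^2/|\mathcal T|$.

Put $t=1/(2K^2)$. The positive operator $8-L+tH$ equals $\sigma(P)$ for a polynomial $P$ of degree one that does not depend on $\sigma$. If $z=z_0+z_1$ with $z_0\in\ker L$ and $z_1\perp\ker L$, then
$$tH(z)-L(z)\le2tH(z_0)+(2t-K^{-2})\|z_1\|^2=2tH(z_0).$$
Hence
$$8+\frac{t\|\sigma(f)\|^2}{|\mathcal T|}\le\|\sigma(P)\|\le8+\frac{2t\|\sigma(f)\|^2}{|\mathcal T|}.$$
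Use the upper bound for $\lambda$, the lower bound for the random $\sigma$, and Lemma 12 with $\varepsilon=t/(9K)$. For large $n$ this gives
$$\Pr\{\|\sigma(f)\|>2\|\lambda(f)\|\}\le e^{-K^{3/2}}. \tag{13}$$

Now add the $r$ factors one at a time, starting from the trivial representation. Suppose $u'$ represents $j-1$ factors with constant $\Lambda'$. For scalar $f$ on $\mathcal B^j$, put $\tilde f(g)=u'(f(\cdot,g))$, so that $(u'\otimes\sigma)(f)=\sigma(\tilde f)$. Replacing each coefficient by its norm can only increase $\|\lambda(\tilde f)\|$. So Lemma 11 gives
$$\|\lambda(\tilde f)\|\le(2m+1)^{3/2}\Lambda'\|f\|_2 .$$
Apply (13) on a $\frac12$-net of the unit sphere of such $f$, of size at most $5^{2K}$. For some $\sigma$, the representation $u'\otimes\sigma$ then has constant $4(2m+1)^{3/2}\Lambda'$. The final dimension is $N^r$. ∎

## Appendix B: Proof of Lemma 5

Constants may depend on $r$, and $\tilde O$ hides powers of $\ln n$. All estimates are uniform in $a$, $e$ and $d$.

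*The gate.* Take $u$ and $m$ from Lemma 13, and let $D=2^r\dim u$. Write each of $A$ and $E$ as $\mathbb C^{\dim u}\otimes\mathbb C^{2^r}\otimes\mathbb C^{d/D}$. Let $u$ act on the first factor, and let $\gamma_1,\dots,\gamma_r$ be anticommuting Hermitian unitaries on the second.

Let $\mathcal S_t$ consist of the generators of the $t$-th factor of $\mathbb F_n^r$ and their inverses. Put $\mathcal S=\bigcup_t\mathcal S_t$, so that $|\mathcal S|=\ell$, and let $|g|$ be the word length with respect to $\mathcal S$. In the group algebra with $2^r\times2^r$ matrix coefficients, define
$$x_t=\frac1{\sqrt{2n}}\sum_{g\in\mathcal S_t}g,\qquad \mathsf T=\frac1{\sqrt r}\sum_t\gamma_tx_t .$$
The $x_t$ commute, so $\mathsf T^2=\frac1r\sum_tx_t^2$ has scalar coefficients. The map $\Theta(f)=\sum_gu(g)\otimes u(g)f(g)$ is a $*$-homomorphism into the operators on $A\otimes E$. Put $T=\Theta(\mathsf T)$.

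Let $\tau(f)$ be the normalized trace of the coefficient $f(1)$ at the identity. Let $\mu$ be the spectral distribution of $\lambda(\mathsf T)$ under $\tau$; it is symmetric. From $\tau(x_t^2)=1$ and $\tau(x_t^4)\le2$ we get $\int(x^2-1)^2\mathrm d\mu\le1/r$. Hence
$$\Big|\int\cos\theta x\,\mathrm d\mu-\cos\theta\Big|\le\frac{\theta}{\sqrt r}\qquad(\theta\ge0).$$
As $r\ge10$, the intermediate value theorem gives $\theta\in(0,\pi)$ with
$$\int e^{i\theta x}\mathrm d\mu=0,\qquad|\cos\theta|\le\pi/\sqrt r .$$
We take $U_0=e^{i\theta T}$.

*Basic estimates.* There is $\Lambda=\tilde O(1)$ such that, for unit vectors $v,v'$ and contractions $c_g$ on $\mathbb C^{2^r}$,
$$\sum_{|g|\le2m}|\langle v'|u(g)c_g|v\rangle|^2\le\Lambda^2. \tag{14}$$
For $c_g=\mathbb 1$ this is dual to Lemma 13. Expanding $v$ and $v'$ in a basis of $\mathbb C^{2^r}$ gives the general case, at the cost of a factor $2^r$ in $\Lambda$. By Cauchy–Schwarz, every $f$ supported on $|g|\le2m$ therefore satisfies
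$$|\langle a'\otimes e'|\Theta(f)|a\otimes e\rangle|\le\Lambda^2\max_g\|f(g)\| \tag{15}$$
for all unit vectors $a,a',e,e'$.

Let $w_j(g)$ be $\ell^{-j/2}$ times the number of words of length $j$ in $\mathcal S$ with product $g$. A walk of $j$ steps from $g$ to $1$ has $(j-|g|)/2$ steps that increase the length, with at most $\ell$ choices each. The other steps decrease it, with at most $r$ choices each. There are at most $2^j$ patterns of steps, so
$$\|\mathsf T^j(g)\|\le w_j(g)\le(2r)^j\ell^{-|g|/2}. \tag{16}$$

Let $p(x)=\sum_{j<m}(i\theta x)^j/j!$ and $f=p(\mathsf T)$. For real $x$ we have $|e^{i\theta x}-p(x)|\le|\pi x|^m/m!$. By (15) and (16), both $\int x^{2m}\mathrm d\mu$ and $\langle a\otimes e|T^{2m}|a\otimes e\rangle$ are at most $\Lambda^2(2r)^{2m}$. Since $m!$ grows faster than any power of $n$, for large $n$
$$\|e^{i\theta x}-p\|_{L^2(\mu)}\le n^{-2},\qquad\|\xi-\Theta(f)(a\otimes e)\|_2\le n^{-2}. \tag{17}$$

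*Proof of (a).* As a matrix, $\xi_1=T(a\otimes e)$ equals $\ell^{-1/2}XY^T$. The columns of $X$ and $Y$ are $u(g)a$ and $u(g)\gamma_te$, for $g\in\mathcal S_t$ and $1\le t\le r$. An element other than $1$ has at most two representations $g^{-1}h$ with $g,h\in\mathcal S$. So (14) gives
$$\|X^\dagger X-\mathbb 1\|_2\le\sqrt2\Lambda,\qquad\|Y^\dagger Y-\mathbb 1\|_2\le\sqrt2\Lambda .$$
Thus $X$ and $Y$ are within $\sqrt2\Lambda$, in Hilbert–Schmidt norm, of isometries $\tilde X$ and $\tilde Y$. The state $\zeta_0=\ell^{-1/2}\tilde X\tilde Y^T$ is maximally entangled of rank $\ell$, and
$$\|\xi_1-\zeta_0\|_2=\tilde O(n^{-1/2}). \tag{18}$$

The coefficient of $(\mathsf T^2-1)^2$ at the identity is a scalar at most $1/r$. Its other coefficients are $O(1/n)$ by (16). So (15) gives $\|(T^2-\mathbb 1)(a\otimes e)\|_2^2\le1/r+o(1)$.

The function $e^{i\theta x}-\cos\theta-ix\sin\theta$ vanishes at $\pm1$ and is $(\pi+1)$-Lipschitz. Its modulus is therefore at most $(\pi+1)|x^2-1|$. Using $1-\sin\theta\le|\cos\theta|$, we obtain
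$$\|\xi-i\zeta_0\|_2\le\frac{3\pi+1}{\sqrt r}+o(1)\le\frac{11}{\sqrt r}.$$

*Proof of (b).* The coefficient $f(1)$ is the scalar $\int p\,\mathrm d\mu$. By (17) and the choice of $\theta$, its modulus is at most $n^{-2}$.

Powers of $\mathsf T^2$ are scalar and are supported on elements of even length in each factor. So for $g\in\mathcal S_t$ the coefficient $f(g)$ is a multiple of $\gamma_t$, and by symmetry the multiple does not depend on $g$. Hence the restriction of $f$ to $\mathcal S$ is $c\,\mathsf T$, where $c=\int xp(x)\,\mathrm d\mu$ and $|c|\le1+n^{-2}$.

By (16), all coefficients of $f-c\mathsf T$ are therefore $O(1/n)$. By (15) and (17), the vector $\xi'=\xi-c\,\xi_1$ has $\|\xi'\|_\infty=\tilde O(1/n)$. Since $\|\xi'\|_2=O(1)$, it follows that $\|\xi'\|_4=\tilde O(n^{-1/2})$. With (18),
$$(\operatorname{Tr}\xi_E^2)^{1/4}=\|\xi\|_4\le\ell^{-1/4}+\tilde O(n^{-1/2}),$$
which gives (b) for large $n$.

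*Proof of (c).* Put $\beta=\sum_{j<m}\theta^jw_j/j!$. Then $\|f(g)\|\le\beta(g)=\beta(g^{-1})$. Since $w_i*w_j=w_{i+j}$, (16) gives
$$(\beta*\beta)(g)\le e^{4\pi r}\ell^{-|g|/2}.$$

For $g$ in the support of $\beta$, let $y_g=u(g)f(g)e/\beta(g)$. By (14), the matrix $\hat Y$ with these columns has norm at most $\Lambda$. Regard $\beta$ as a diagonal matrix. The marginal of $\Theta(f)(a\otimes e)$ on $E$ is then
$$\hat Y\beta(\mathbb 1+C)\beta\hat Y^\dagger,\qquad C_{gh}=\langle a|u(h^{-1}g)|a\rangle\ \ (g\ne h),\qquad C_{gg}=0 .$$
Set $\omega_e=\hat Y\beta^2\hat Y^\dagger$, which does not depend on $a$. Hölder's inequality and (14) give
$$\|\beta C\beta\|_1^2\le\|\beta^{1/2}\|_4^4\,\|\beta^{1/2}C\beta^{1/2}\|_2^2=(\beta*\beta)(1)\sum_{g\ne1}(\beta*\beta)(g)\,|\langle a|u(g)|a\rangle|^2=\tilde O(n^{-1/2}).$$
Together with (17), this yields $\|\xi_E-\omega_e\|_1=\tilde O(n^{-1/4})$, which is at most $n^{-1/5}$ for large $n$. ∎
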